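# A Tight Logarithmic Bound on Arc Changes in Minimum Cost Instantaneous Bidirected Flows Without Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer and Orlin showed that, when transit times are zero, an integral transshipment can be sent in waves at minimum cost so that the flow on each arc changes at most twice. Does this remain true in bidirected networks, where an arc may have two heads or two tails? For integral flows with no intermediate storage, we show that it does not, and that the worst case is $\Theta(\log m)$ changes per arc, where $m$ is the number of arcs. For every $\alpha\ge1$, we construct outerplanar networks with unit capacities and nonnegative linear costs in which every schedule of cost at most $\alpha$ times the optimum changes the average arc $\Omega(\log m)$ times. This holds however many waves are allowed. Conversely, for integer capacities and demands and piecewise linear convex costs, we find in polynomial time a minimum cost schedule in which each arc takes at most three consecutive values and changes $O(\log m)$ times. Without costs, twelve changes per arc suffice.

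## 1 Introduction

A plan that moves goods through a network in $T$ waves is easy to carry out if consecutive waves look alike. Fleischer and Orlin [5] proved that in a directed network with zero transit times this convenience is free. They round an optimal stationary flow so that each arc is rounded up during one circular interval of waves and rounded down during the rest.

One interval cannot be reduced further, so we ask how far the class of networks can be enlarged. The classical next step is the bidirected networks of Edmonds and Johnson [4]. These contain both directed flows and non-bipartite matchings, and their static integer problem is still solvable in polynomial time. We show that one interval must then be replaced by logarithmically many.

### 1.1 The Model

A *bidirected network* has $n$ nodes and $m$ arcs, with no loops or isolated nodes. Each end of an arc is a *head* or a *tail*. The incidence matrix $A$ has entry $+1$ for a head and $-1$ for a tail, so $(Ag)_v$ is the net inflow of $g$ at $v$. The network is *directed* if every arc has one end of each kind.

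Arc $e$ has an integer capacity $u_e$ and a convex cost function $c_e$. The function is piecewise linear, and is given by its integer breakpoints and rational slopes. Node $v$ has an integer demand $\gamma_v$. It is a *source* if $\gamma_v<0$, a *sink* if $\gamma_v>0$, and a *terminal* in either case.

A *wave* is an integer vector $g$ with $0\le g\le u$ whose net inflow is nonpositive at sources, nonnegative at sinks, and zero elsewhere. In particular, no flow is stored at intermediate nodes. A *schedule* with horizon $T$ is a sequence of waves $g(t)$, $t\in\mathbf Z_T$, with $\sum_t Ag(t)=\gamma$. Its cost is $\sum_t\sum_e c_e(g_e(t))$. The horizon is *feasible* if a schedule exists.

Arc $e$ *changes* at $t$ if $g_e(t)\ne g_e(t+1)$, where time is taken modulo $T$. The *runs* of a subset of a cyclically ordered set are its maximal circular intervals. In these terms, the rounding in [5] gives the following.

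**Theorem 1.1 (Fleischer and Orlin)** *In a directed network, every feasible horizon has a minimum cost schedule in which each arc takes at most two consecutive values and changes at most twice.*

### 1.2 Our Contribution

Our main result is that no constant can replace "twice" in bidirected networks, even if we give up optimality in both time and cost.

**Theorem 1.2** *For every integer $h\ge2$ and every $\alpha\ge1$, there is an outerplanar bidirected network with $m=4\cdot2^h-3$ unit capacity arcs, one source, and nonnegative linear costs, such that:*

1. *Every sufficiently large horizon is feasible.*
2. *For every feasible horizon, each schedule of cost at most $\alpha$ times the minimum makes at least $\frac32h2^h$ changes. This is more than $3h/8$ changes per arc on average.*

*For $\alpha=1$, all arc costs and all sink demands can be taken equal to one.*

The order of this bound is best possible, and it cannot be attained without costs.

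**Theorem 1.3** *Given a bidirected network and a horizon $T$ in binary, one can decide in polynomial time whether $T$ is feasible. If it is, one can find in polynomial time a minimum cost schedule in which each arc takes at most three consecutive values and changes $O(\log m)$ times. If all costs are zero, the number of changes can be limited to twelve on every arc, and to six on every unit capacity arc.*

Feasibility is monotone in $T$, and at most $\sum_v|\gamma_v|$ waves involve a terminal. Hence binary search also finds the quickest horizon.

We prove Theorem 1.2 in Section 2. Section 3 gives a rounding procedure for matchings, and Section 4 derives Theorem 1.3 from it.

### 1.3 Related Work

The closest work is [5]. Van den Heuvel and Thomassé [9] prove a one-interval theorem for matroids: if weighted elements can be covered by $T$ independent sets, then the cover can give each element a single circular interval. Hajek and Sasaki [8] schedule matchings in polynomial time when time is continuous. In discrete time, prescribing how often each edge is used gives edge coloring, which is NP-hard [11]. In our problem only the terminal totals are prescribed. Applying [4] to $T$ copies of the network solves it, but only in pseudopolynomial time. We know of no earlier nontrivial bound, upper or lower, on the number of changes in bidirected networks.

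The ordering obstruction at the end of Section 2 is of the same kind as the logarithmic lower bound of Crespelle and Gambette [1] for the contiguity of cographs. Our construction forces such a set system on every approximately optimal schedule.

The upper bound uses several known tools. Lemma 3.2 is the known description of optimal near-perfect matchings by a blossom tree (see [6]), and our proof of it uses the edge weights of Cygan, Gabow, and Sankowski [2]. Heavy and light children come from Sleator and Tarjan [15]. The splitting argument follows Schrijver's proof of the matching polytope theorem [14], and the proximity argument follows Hochbaum and Shanthikumar [10]. Passing intervals outward along a tree is the idea of [5].

## 2 Cheap schedules that must change often

Take a complete binary tree of height $h$, with its arcs directed away from the root. Let $h(v)$ be the height of node $v$, so leaves have height $0$. We add the following.

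- For each internal node $v$, a *cross arc* $\kappa_v$ joins the two children of $v$. It has two tails if the children are leaves, and two heads otherwise.
- Each internal node $v$ is joined to its own sink by a *sink arc* with two heads.
- A single source is joined to the root by a *source arc* directed toward the root.

All capacities are one. The sink demands are positive integers, fixed below. If they sum to $D$, the source has demand $-D$.

The *triangle* of $v$ consists of $\kappa_v$ and the arcs from $v$ to its children. There are $4(2^h-1)+1$ arcs. Every block of the underlying graph is an edge or a triangle, so the graph is outerplanar.

We identify a wave with the set of arcs it uses. A *$v$-wave* uses the source arc and the sink arc of $v$, and no other sink arc. One such wave is $F_v$, which consists of these two arcs, the tree path from the root to $v$, and the triangles of all internal nodes in the subtree of $v$. Indeed, each internal node of that subtree receives and sends two units, while its leaves and the proper ancestors of $v$ receive and send one.

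In any wave, every tree node meets an even number of used arcs. Therefore:

> (P) For every set $X$ of tree nodes, an even number of used arcs have exactly one end in $X$.

**Lemma 2.1** *A $v$-wave other than $F_v$ uses the cross arc $\kappa_p$ of some proper ancestor $p$ of $v$, and it has more arcs than $F_v$.*

**Proof:** Let $x$ be a child of $p$ whose subtree does not contain $v$. Applying (P) to this subtree shows that $(p,x)$ is used if and only if $\kappa_p$ is used.

Suppose the internal node $p$ is not a proper ancestor of $v$. Then this applies to both its children, so the triangle of $p$ is used entirely or not at all. The only tails at $p$ belong to the arcs to its children. Hence the triangle is used exactly when $p$ receives flow. Node $v$ receives flow from its sink arc, so by induction every triangle in the subtree of $v$ is used.

Now let $p$ be a proper ancestor of $v$. Let $x'$ be its child toward $v$ and $x$ its other child. By (P) for the subtree of $x'$, exactly one of $(p,x')$ and $\kappa_p$ is used. So the used arcs in the triangle of $p$ are either $(p,x')$ alone, or $\kappa_p$ and $(p,x)$.

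If the second case occurs for some $p$, both claims hold. Otherwise no such child $x$ receives flow. By induction nothing in its subtree is used, and the wave is $F_v$. ∎

**Proof of Theorem 1.2:** A schedule uses the source arc in $D$ waves, so $T\ge D$. Every $T\ge D$ is feasible: send each $F_v$ as often as the sink of $v$ requires, and leave the other waves empty. Call this the *standard* schedule.

Consider any schedule. By (P) for the whole tree, each of the $D$ waves that use the source arc uses an odd number of sink arcs. The sink arcs are used only $D$ times in total, so each of these waves uses exactly one. Thus the number of $v$-waves equals the demand of the sink of $v$.

We now choose the data so that a cheap schedule contains every $F_v$. Let $W>\alpha4^h$ be an integer. Give the sink of $v$ demand $W^{h-h(v)}$, give $\kappa_v$ cost $W^{h(v)}$, and give all other arcs cost zero. Then $F_v$ costs less than $2^hW^{h(v)}$, so the standard schedule costs less than $4^hW^h$. By Lemma 2.1, a schedule that omits $F_v$ costs at least
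$$W^{h-h(v)}\cdot W^{h(v)+1}=W^{h+1}>\alpha4^hW^h .$$

For $\alpha=1$ we may instead use unit costs and unit sink demands. By Lemma 2.1, a schedule that omits some $F_v$ then costs more than the standard one.

It remains to count changes. Let $v\ne w$ be internal nodes with $h(v)\ge h(w)$. Choose a child $x$ of $v$ whose subtree does not contain $w$. Then $F_v\setminus F_w$ contains the $2^{h(v)-1}-1$ triangles in the subtree of $x$, as well as $(v,x)$, $\kappa_v$, and the sink arc of $v$. Hence
$$|F_v\,\triangle\,F_w|\ \ge\ 3\cdot2^{h(v)-1}\ \ge\ \tfrac34\left(2^{h(v)}+2^{h(w)}\right).$$

Mark one occurrence of each $F_v$ in the schedule. At least $|F_v\triangle F_w|$ changes occur between cyclically consecutive marks $F_v$ and $F_w$. Summing around the circle, the number of changes is at least
$$\tfrac32\sum_v2^{h(v)}=\tfrac32\sum_{j=1}^h2^{h-j}2^j=\tfrac32h2^h .\qquad∎$$

## 3 Rounding a stationary matching

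Let $G=(V,E)$ be a loopless multigraph with $N\ge2$ nodes, edge costs $c$ of arbitrary sign, and integer demands $0\le d_v\le T$. A *timetable* is a cyclic sequence of $T$ matchings that covers each node $v$ exactly $d_v$ times. Its *total* is the vector that counts the uses of each edge. The runs of an edge are the runs of the set of waves that use it.

Let $E(S)$ denote the edges inside $S$, and $\delta(S)$ the edges leaving $S$. A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. Let $P(G)$ be the convex hull of the matchings of $G$. We use the following standard facts.

- A vector $x\ge0$ with $x(\delta(v))\le1$ for all $v$ lies in $P(G)$ if and only if $x(E(S))\le(|S|-1)/2$ for all sets $S$ of odd size [3].
- A violated set $S$ can be found in polynomial time [13].
- The violated set can be taken to induce a factor-critical graph, by passing to a factor-critical component in the Gallai–Edmonds decomposition of $G[S]$ [12].

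Define
$$R=\{y\in T\cdot P(G):\ y(\delta(v))=d_v\text{ for all }v\},$$
$$Q=\{y\in R:\ y(\delta(X))\ge1\text{ for all }X\subseteq V\text{ with }d(X)\text{ odd}\}.$$
For $y\in R$, the vector $y/T$ plays the role of a stationary flow. The total of every timetable lies in $Q$, because $d(X)=2y(E(X))+y(\delta(X))$.

### 3.1 Shrinking tight sets

Through Section 3.3, let $y$ be a vertex of $R$ that lies in $Q$, and delete the edges with $y_e=0$. Call an odd set $S$ *tight* if $y(E(S))=T(|S|-1)/2$.

We maintain a partition of $V$ into tight *parts* that induce factor-critical graphs, starting with the singletons. Let $H$ be the multigraph obtained by shrinking each part to a node, and let $y_H$ be the restriction of $y$ to edges between parts. For $v$ in part $S$, put
$$w_v=T-d_v+y(\delta(v)\setminus E(S)).$$

Take a random matching with marginals $y/T$. By tightness, its edges inside $S$ miss exactly one node of $S$. That node is $v$ with probability $w_v/T$. It follows that $\sum_{v\in S}w_v=T$ and that $y_H\in T\cdot P(H)$. When $w_v>0$, let $\mu_v$ be the distribution of the edges inside $S$, conditioned on their missing $v$.

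**Lemma 3.1** *The partition can be chosen so that each component of $H$ is a tree or has exactly one cycle, which is odd. For such a partition, $y_H$ is integral. If $y$ is integral, the partition can be found in polynomial time.*

**Proof:** If $H$ does not have this form, the columns of its incidence matrix are dependent. So there is a vector $z\ne0$ on its edges that sums to zero at every part. Choose $\varepsilon>0$ so small that both vectors $y_H\pm\varepsilon z$ are positive and satisfy every odd set inequality that is strict at $y_H$. For integral $y$, the value $\varepsilon=1/(2\|z\|_1)$ works.

Suppose both vectors lie in $T\cdot P(H)$. For any $y'$ on the segment between them, draw a matching of $H$ with marginals $y'/T$. In each covered part, let $v$ be the end of the covering edge. A part $S$ is uncovered with probability $\sum_{v\in S}(T-d_v)/T$. In that event, choose $v\in S$ with probability proportional to $T-d_v$. In both cases $w_v>0$, and we complete the matching inside the part by a draw from $\mu_v$.

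The resulting matching of $G$ misses each $v$ with probability $(T-d_v)/T$. Hence $T$ times its vector of marginals lies in $R$. This point depends affinely on $y'$, agrees with $y'$ on $H$, and equals $y$ when $y'=y_H$. That is impossible, since $y$ is a vertex of $R$.

So one of the two vectors violates the inequality of a factor-critical set of at least three parts. By the choice of $\varepsilon$, that inequality is an equality at $y_H$. The union of these parts is therefore tight, and it is factor-critical in $G$. We merge them and repeat, at most $N$ times.

For integrality, note that $y(\delta(S))=T-\sum_{v\in S}(T-d_v)$ is an integer for each part $S$. Removing leaves of $H$ one at a time shows that $y_H$ is integral off the cycles. On an odd cycle, consecutive values have integer sums, so the values are all integers or all halves of odd integers.

In the second case, let $X$ be the union of the parts in that component. Then $d(X)=2y(E(X))$ is odd, while $y(\delta(X))=0$. This contradicts $y\in Q$. ∎

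### 3.2 Ordering the nodes of a blossom

A *blossom* $B$ is either a single node, or consists of disjoint blossoms $B_0,\dots,B_{2q}$ with $q\ge1$, together with edges $e_j$ joining $B_j$ to $B_{j+1}$. Indices are taken modulo $2q+1$. We number these *children* so that $B_0$ is a largest one, and call the others *light*.

For each $v\in B$, the blossom defines a perfect matching $M_v$ of $B-v$. If $v\in B_i$, take the edges $e_{i+1},e_{i+3},\dots,e_{i+2q-1}$. Inside $B_i$, recursively take the matching that misses $v$. Inside every other child, take the matching that misses the end of the chosen edge.

**Lemma 3.2** *In a factor-critical graph $K$ with edge costs, one can find in polynomial time a spanning blossom such that every $M_v$ is a minimum cost perfect matching of $K-v$.*

**Proof:** We use induction, the case of one node being trivial. Let $\pi(v)$ be the minimum cost of a perfect matching of $K-v$. Choose an edge $uv$ that minimizes $\pi(u)+\pi(v)+c(uv)$.

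The symmetric difference of optimal matchings for $u$ and $v$ contains an even path from $u$ to $v$. Switching both matchings along this path preserves their combined cost, so both results are optimal. We may therefore assume that they differ only on the path. With $uv$, the path forms an odd cycle $C$, and the common edges form a perfect matching $L$ of $K-V(C)$.

For $a\in C$, let $C_a$ be the matching of cycle edges that misses only $a$. For every edge $ab$ of $C$,
$$c(L\cup C_a)+c(L\cup C_b)+c(ab)=2c(L)+c(C)=\pi(u)+\pi(v)+c(uv).$$
By the choice of $uv$, each $L\cup C_a$ is optimal.

Now let $M$ be optimal for a node $x\notin C$. In $M\triangle(L\cup C_u)$, follow the path from $x$ until it first meets $C$, say at $a$. This subpath begins with an edge of $L$ and ends with an edge of $M$. Switch both $M$ and $L\cup C_a$ along it. As before, both results are optimal. So some optimal matching for $x$ contains $C_a$.

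Shrink $C$, and add $c(C_a)$ to the cost of each edge that leaves $C$ at $a$. We have shown that the new graph is factor-critical and that its optimal matchings expand to optimal matchings in $K$. Apply induction, and replace the shrunken node by the blossom $C$. ∎

**Lemma 3.3** *The nodes of a blossom $B$ have a cyclic order in which, for each edge $e$ of the blossom, the set $\{v:e\in M_v\}$ has at most $2+3\lambda(e)$ runs. Here $\lambda(e)\le\log_2(|B|/3)$ is the number of light blossoms, at all depths, that contain both ends of $e$.*

**Proof:** Order each child recursively. Cut the order of each light child anywhere to obtain a list. Let $p$ and $p'$ be the ends of $e_0$ and $e_{2q}$ in $B_0$. In the cyclic order of $B_0$, insert

- the *even list* $B_2,B_4,\dots,B_{2q}$ directly after $p$, and
- the *odd list* $B_1,B_3,\dots,B_{2q-1}$ directly after $p'$.

If $p=p'$, one list follows the other. We consider three kinds of edges.

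*Edges inside $B_0$.* On these edges, $M_v$ agrees with $M_p$ for $v$ in the even list, and with $M_{p'}$ for $v$ in the odd list. The insertions create no new runs.

*The edges $e_j$.* Let $X_j=\{v:e_j\in M_v\}$. Consider the children $B_i$ with $i$ odd and $i\le j$, or with $i$ even and $i>j$. They form a prefix of the odd list and a suffix of the even list. Their union is $X_j$ if $j$ is even, and $B\setminus X_j$ if $j$ is odd. So $X_j$ has at most two runs.

*Edges inside a light child $B_j$.* Cutting the order of $B_j$ adds at most one run. For $v\notin B_j$, exactly one of $e_{j-1}$ and $e_j$ lies in $M_v$, and that edge determines $M_v$ inside $B_j$. So the nodes outside $B_j$ that use a given edge form one of the sets $\emptyset$, $X_{j-1}$, $X_j$, or $B\setminus B_j$. This adds at most two more runs.

The bound $2+3\lambda(e)$ follows by induction. A light child has fewer than half the nodes of its parent, and a blossom containing an edge has at least three nodes. Hence $|B|\ge3\cdot2^{\lambda(e)}$. ∎

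We apply Lemmas 3.2 and 3.3 to each part. When all costs are zero, any spanning blossom will do, and we choose a better one. A factor-critical graph can be built from one node by adding odd ears, and such a decomposition can be found in polynomial time [12]. Each ear with interior nodes gives a blossom in which $B_0$ is the graph built so far and the light children are single nodes. Then $\lambda(e)=0$ for every edge.

### 3.3 Rounding the edges between parts

Each part $S$ has two kinds of *items*. An edge $e$ of $H$ at $S$ is an item of length $y_e$, *anchored* at its end in $S$. Each node $v\in S$ has an *idle* item of length $T-d_v$, anchored at $v$. The lengths are integers. Those anchored at $v$ sum to $w_v$, so the lengths at $S$ sum to $T$. We divide the $T$ waves among the items of each part, giving each edge the same waves at both its ends.

We first treat each cycle $f_1,\dots,f_{2q+1}$ of $H$. Write $y_i$ for the length of $f_i$. Since $y_H\in T\cdot P(H)$, we have $y_i+y_{i+1}\le T$ and
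$$\sum_iy_i\ \le\ qT\ \le\ \sum_i(T-y_{i+1}).$$
So there are integers $s_i$ with $y_i\le s_i\le T-y_{i+1}$ and $\sum_is_i=qT$. Give each $f_i$ a circular interval of length $y_i$, starting $f_{i+1}$ exactly $s_i$ waves after $f_i$. These starting times are consistent modulo $T$, and consecutive edges receive disjoint intervals.

We now process the parts of each component outward from its cycle, or from any part if it is a tree. When we reach $S$, the items already placed are either two cycle edges or at most one other edge. Inductively, their waves form two circular intervals $I_1$ and $I_2$, possibly empty, each with a single anchor.

List the free waves in circular order, starting after $I_1$. Sort the remaining items by the cyclic order of their anchors, starting from the anchor of $I_1$. (If nothing has been placed, start anywhere.) Give these items consecutive batches of free waves. A batch is one circular interval, or two if it straddles $I_2$, so the induction continues.

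In wave $t$, we use the edges of $H$ that were given $t$. Inside each part we use $M_v$, where $v$ anchors the item that was given $t$.

**Lemma 3.4** *This procedure gives a timetable of cost at most $c\cdot y$ that uses only edges with $y_e>0$. Every edge has at most $3\log_2N$ runs, and at most three if all costs are zero.*

**Proof:** Each wave is a matching, and $v$ is uncovered exactly during its idle item. The edges of $H$ have total $y_H$. The matching $M_v$ is used $w_v$ times, and costs no more than the average matching under $\mu_v$. Hence the cost is at most $c\cdot y$.

An edge of $H$ has at most two runs. Consider an edge $e$ of the blossom on a part $S$. If we remove $I_2$ from the circle, the anchors appear in the cyclic order of $S$, so $e$ has at most $2+3\lambda(e)$ runs. Restoring $I_2$ adds at most one. The result is at most $3+3\log_2(N/3)\le3\log_2N$ in general, and at most three with zero costs. ∎

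### 3.4 Splitting along parity cuts

It remains to handle vertices of $Q$ that are not vertices of $R$. Say that $X$ *splits* $y\in Q$ if $d(X)$ is odd, $y(\delta(X))=1$, and $2\le|X|\le N-2$.

If no set splits a vertex $y$ of $Q$, then $y$ is a vertex of $R$. Indeed, any parity inequality that holds with equality then concerns the edges at a single node, and it follows from the demand equation at that node.

If $X$ splits $y$, we form two smaller instances by shrinking $V\setminus X$ or $X$ to one node of demand one. Let $y^1$ and $y^2$ be the restrictions of $y$ to these instances.

**Lemma 3.5** *Every vertex $y$ of $Q$ is the total of a timetable. If $X$ splits $y$, then $y^1$ and $y^2$ are vertices of the polytopes $Q$ of their instances.*

**Proof:** We use induction on $N$. If no set splits $y$, choose costs for which $y$ is the unique minimizer over $R$. The timetable from Lemma 3.4 must have total $y$.

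Suppose $X$ splits $y$. We first check that each $y^i$ lies in its polytope. The demand equations hold. Since $Q$ is nonempty, $d(V)$ is even, so both new instances have even total demand. Each parity inequality can thus be written for a set that avoids the new node, and is inherited from $y$. Odd set inequalities that avoid the new node are also inherited. An odd set $S$ containing the new node has $d(S)\le T(|S|-1)+1$, so the parity inequalities give
$$y^i(E(S))\le\lfloor d(S)/2\rfloor\le T(|S|-1)/2 .$$

By induction, $y^1$ and $y^2$ are convex combinations of totals of timetables. Take any such combinations. Each timetable in them uses exactly one edge of $\delta(X)$, once. On both sides, the timetables that use $e$ have total weight $y_e$. We can therefore pair them, dividing weights as necessary, so that paired timetables use the same edge. Rotate one timetable in each pair until that edge falls in the same wave in both. Their union is a timetable for $G$.

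This writes $y$ as a convex combination of totals, all of which lie in $Q$. Since $y$ is a vertex, they all equal $y$. In particular, the combinations for $y^1$ and $y^2$ were trivial, so both are vertices. ∎

**Theorem 3.6** *In polynomial time, with $T$ given in binary, one can decide whether a timetable exists and find one of minimum cost in which every edge has at most $3\log_2N$ runs. If all costs are zero, three runs suffice.*

**Proof:** Both exponential families of inequalities for $Q$ can be separated by minimum odd cut computations [13]. So the ellipsoid method [7] finds an optimal vertex $y$, or shows that $Q$ is empty. By Lemma 3.5, $y$ is integral.

Delete the edges with $y_e=0$. A splitting set now consists of one side of a bridge with $y_e=1$, together with some other components, and is easy to find. Split until no splitting set remains. A split replaces $N$ nodes by $N_1,N_2\ge3$ nodes with $N_1+N_2=N+2$, so there are at most $N$ final instances.

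By Lemma 3.5, each final instance carries an integral vertex of its $Q$, which is also a vertex of its $R$. Apply Lemma 3.4 to each, and join the timetables across the bridges by rotation. Rotation preserves the number of runs. The resulting cost is at most $c\cdot y$, which is a lower bound on the cost of every timetable. Only the endpoints of runs need to be stored. ∎

## 4 Capacities and convex costs

We return to bidirected networks. Attach a one-ended arc to each terminal $v$, with a tail if $v$ is a sink and a head if $v$ is a source. In wave $t$ it carries $b_v(t)=|(Ag(t))_v|$. Each wave is now a *circulation*, meaning that it has zero net inflow at every node. A vector $z$ *conforms* to $x$ if each $z_e$ lies between $0$ and $x_e$. The following fact is standard.

**Lemma 4.1** *Every integer circulation, with entries of any sign, is a sum of conforming integer circulations whose entries have absolute value at most two.*

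**Proof:** It suffices to bound the entries of an integer circulation $z\ne0$ to which no other nonzero integer circulation conforms. Exchange heads and tails on the arcs with $z_e<0$, and take $|z_e|$ copies of each arc. Pair the heads with the tails at every node. This links the copies into trails, each of which is closed or has a one-ended arc at both ends. Every trail is a conforming circulation, so there is only one.

A one-ended arc occurs on this trail at most twice. Another arc that occurs three times is traversed twice in the same direction. The stretch from the first traversal to just before the second is then a smaller conforming circulation, a contradiction. ∎

Suppose two waves satisfy $g_e(t)-g_e(t')\ge3$ on some arc, possibly one-ended. Lemma 4.1 gives a circulation $z$ conforming to $g(t)-g(t')$ with $z_e\in\{1,2\}$. An *exchange* replaces these waves by $g(t)-z$ and $g(t')+z$. On each arc, the new values lie between the old ones and have the same sum. So no convex cost increases, and a strictly convex cost on $e$ decreases.

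Let $x^*$ be a rational optimal solution of the stationary problem
$$\min\Big\{c(x)=\sum_ec_e(x_e):\ Ax=\gamma/T,\ 0\le x\le u\Big\}.$$
This is a linear program, and it is feasible whenever $T$ is.

**Lemma 4.2** *If $T$ is feasible, some minimum cost schedule satisfies $|g_e(t)-x^*_e|\le6m+2$ and $\big|b_v(t)-|\gamma_v|/T\big|\le2$ for all arcs $e$, terminals $v$, and waves $t$.*

**Proof:** Among the minimum cost schedules, take one that minimizes the sum of the squares of all $g_e(t)$ and $b_v(t)$. It admits no exchange, so the values on each arc differ by at most two. This proves the bound for $b$.

Let $\bar g$ be the average wave, so that $A(x^*-\bar g)=0$. By Lemma 4.1 and Carathéodory's theorem, $x^*-\bar g=\sum_{i=1}^m\beta_iz^i$. Here $\beta_i\ge0$, each term conforms to the sum, and each $z^i$ is integral with $Az^i=0$ and $\|z^i\|_\infty\le2$. Put
$$z=\sum_i\max\{0,\lfloor\beta_i\rfloor-2\}\,z^i .$$

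If $z_e\ne0$, then $|x^*_e-\bar g_e|\ge|z_e|+2$. So $z$ conforms to $x^*-g(t)$ for every $t$, and convexity gives
$$c(g(t)+z)+c(x^*-z)\le c(g(t))+c(x^*).$$
The vector $x^*-z$ is feasible for the stationary problem, so $c(g(t)+z)\le c(g(t))$. Adding $z$ to every wave therefore preserves optimality, and leaves $b$ unchanged. Finally, $\|x^*-\bar g-z\|_\infty\le6m$. ∎

**Proof of Theorem 1.3:** Restrict each arc, including the one-ended arcs, to the admissible integers $\ell_e,\dots,\ell_e+q_e$ allowed by Lemma 4.2. Send $\ell_e$ units permanently, and represent the remainder by $q_e$ unit *copies* of the arc. There are $O(m^2)$ copies in all.

Copy $j$ of a two-ended arc gets cost $c_e(\ell_e+j)-c_e(\ell_e+j-1)+\eta j$. Here $\eta>0$ has polynomial bit size and is small enough to do nothing but break ties.

The copies of the one-ended arc $e$ at $v$ must be used $|\gamma_v|-T\ell_e$ times in total. We prescribe their individual totals by dividing this number as evenly as possible. This loses no solution, since any schedule can use these copies in round-robin order.

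At node $v$, conservation says that the number of used heads plus the number of unused tails equals a fixed integer $r_v$. If $r_v$ is negative or exceeds the number of ends at $v$, the instance is infeasible. Otherwise we build a graph $G$ as follows.

- Create a *port* for each end of each copy. For each $v$, create $r_v$ nodes of demand $T$, adjacent to all ports at $v$. The ports matched to these nodes represent used heads and unused tails.
- For a copy with two heads, join its ports by an edge, which is matched when the copy is unused. Do the same for a copy with two tails. There the edge is matched when the copy is used.
- For a copy with a head and a tail, join both ports to a new node of demand $T$. The edge to the tail port is matched when the copy is used.
- Ports of two-ended copies have demand $T$. The port of a one-ended copy with prescribed total $a$ has demand $a$ if it is a head, and $T-a$ if it is a tail.

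Timetables for $G$ correspond to schedules of the copies. The use of each two-ended copy is indicated by the presence or absence of one edge. Give that edge the cost of the copy or its negative, respectively. Costs then agree up to a constant. The graph has $N=O(m^2)$ nodes, and we apply Theorem 3.6.

The copies of a two-ended arc have strictly increasing costs, so each wave of the optimal solution uses an initial segment of them. The perturbed costs are strictly convex on the integers, and exchanges respect the restricted ranges. Hence each such arc takes at most three consecutive values, and at most two of its copies ever change. The arc changes at most $12\log_2N=O(\log m)$ times.

If all costs are zero, we repeat the construction with the ranges just found and with $\eta=0$. Each two-ended arc now has at most two copies, and a unit capacity arc has at most one. By Theorem 3.6, each copy changes at most six times. ∎

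Even without costs, two changes are not always enough. Join three nodes in pairs by arcs with two tails. Give each node an arc from its own source of demand $-4$ and an arc to its own sink of demand $2$. Let all capacities be one, and let $T=4$.

Each of the three nodes receives one unit in every wave. Each triangle arc must then be used once, and the three uses fall in different waves. Two of these waves are opposite in $\mathbf Z_4$. At the node common to the two corresponding arcs, the arc to the sink changes four times. Thus, with unit capacities and no costs, the worst case is either four or six changes per arc. We have not determined which.

## References

[1] C. Crespelle and P. Gambette. (Nearly-)tight bounds on the contiguity and linearity of cographs. *Theoretical Computer Science*, 522:1–12, 2014.

[2] M. Cygan, H. N. Gabow, and P. Sankowski. Algorithmic applications of Baur-Strassen's theorem: shortest cycles, diameter and matchings. *Journal of the ACM*, 62(4), 2015. arXiv:1204.1616.

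[3] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[4] J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, pages 89–92. Gordon and Breach, 1970.

[5] L. K. Fleischer and J. B. Orlin. Optimal rounding of instantaneous fractional flows over time. *SIAM Journal on Discrete Mathematics*, 13(2):145–153, 2000. Also MIT working paper OR 340-99.

[6] H. N. Gabow and P. Sankowski. Algebraic algorithms for b-matching, shortest undirected paths, and f-factors. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, 2013. arXiv:1304.6740.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[8] B. Hajek and G. Sasaki. Link scheduling in polynomial time. *IEEE Transactions on Information Theory*, 34(5):910–917, 1988.

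[9] J. van den Heuvel and S. Thomassé. Cyclic orderings and cyclic arboricity of matroids. *Journal of Combinatorial Theory, Series B*, 102:638–646, 2012. arXiv:0912.2929.

[10] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

[11] I. Holyer. The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10:718–720, 1981.

[12] L. Lovász and M. D. Plummer. *Matching Theory.* North-Holland, 1986.

[13] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and b-matchings. *Mathematics of Operations Research*, 7:67–80, 1982.

[14] A. Schrijver. Short proofs on the matching polyhedron. *Journal of Combinatorial Theory, Series B*, 34:104–108, 1983.

[15] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.
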